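# Projected Stochastic Gradients Can Need Exponentially More Samples to Learn a ReLU

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soltanolkotabi proved that projected gradient descent, started at zero, learns a Rectified Linear Unit (ReLU) from $O(n_0)$ Gaussian samples, where $n_0$ is the squared Gaussian width of the regularizer's descent cone. For linear observations and convex regularizers, this many samples also suffice for projected stochastic gradient descent. We show that the ReLU theorem has no such extension. We construct a convex regularizer on $\mathbb R^d$ with $n_0\asymp\log d$ on which the stochastic method, with its standard step sizes, stays near zero forever even with $d^{\Omega(1)}$ samples. This happens for every batch size from $1$ to $n-1$, while the full batch succeeds with the same step sizes and $O(n_0)$ samples. Conversely, $O(n_0^{1/3}d^{2/3})$ samples suffice for every convex regularizer, and one large full-batch step at the start restores the bound $O(n_0)$.

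## 1 Introduction

Suppose we observe independent features $x_i\sim\mathcal N(0,I_d)$ and labels $y_i=\max(0,\langle x_i,w^*\rangle)$ for $i=1,\dots,n$. When $n$ is much smaller than $d$, recovering $w^*\ne0$ requires prior knowledge, which we encode in a regularizer $\mathcal R$. This leads to the problem
$$
\min_{w\in\mathcal K}\ \mathcal L(w):=\sum_{i=1}^n\big(\max(0,\langle x_i,w\rangle)-y_i\big)^2,
\qquad \mathcal K=\{w:\mathcal R(w)\le\mathcal R(w^*)\}. \tag{1.1}
$$
Soltanolkotabi [1] showed that projected gradient descent from the origin solves (1.1) once $n$ exceeds a constant multiple of a geometric quantity $n_0$. His theorem covers every regularizer, and it suggests that a ReLU costs local search only a constant factor more data than a linear model.

The motivation in [1] includes stochastic gradient descent (SGD), but the theorem concerns full gradients. There is good reason to expect a stochastic version for convex regularizers. For linear observations, projected SGD converges from any starting point with about $n_0$ samples [2]. For ReLUs without a regularizer, warm-started SGD converges with $O(d)$ samples [3]. Moreover, no stochastic step of the standard size can increase the distance to $w^*$.

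In this paper we show that the stochastic version is false, by an exponential margin. The features remain isotropic Gaussian and the labels noiseless. The constraint set is convex, contains the origin, and is fixed before the data are drawn. Nevertheless, omitting a single random sample from each gradient raises the sample requirement from $O(n_0)$ to $e^{\Omega(n_0)}$.

## 2 Measures of statistical resources

We measure the strength of the prior as in [1]. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $c$ denotes a large numerical constant.

**Definition 2.1 (minimal number of samples).** Let $\mathcal C$ be the closed conic hull of $\mathcal K-w^*$. With $x\sim\mathcal N(0,I_d)$, set
$$
n_0=\Big(\mathbb E\sup_{h\in\mathcal C,\ \|h\|\le1}\langle x,h\rangle\Big)^2 .
$$

For convex regularizers, $n_0$ locates the phase transition for recovery from linear observations [4]. A ReLU adds a further difficulty: a sample on which the current neuron is off contributes no gradient, whatever its label.

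**Definition 2.2 (stalled point).** Write $u_i(w)=\langle x_i,w\rangle$. A point $w$ is *stalled* if for every $i$, either $u_i(w)\le0$ or $u_i(w)=y_i$.

## 3 Theoretical results for learning ReLUs with stochastic gradients

Define the residuals
$$
r_i(w)=\big(y_i-u_i(w)\big)\,\frac{1+\operatorname{sgn}u_i(w)}2,\qquad \operatorname{sgn}0=0 .
$$
Up to a constant factor, $-r_i(w)x_i$ is the generalized gradient of the $i$th loss term used in [1]. Let $B_0,B_1,\dots$ be independent, uniformly random subsets of $\{1,\dots,n\}$ of size $b$. Projected SGD runs the updates
$$
w_{\tau+1}=\mathcal P_{\mathcal K}\Big(w_\tau+\mu_\tau\sum_{i\in B_\tau}r_i(w_\tau)x_i\Big), \tag{3.1}
$$
where $\mathcal P_{\mathcal K}$ is the Euclidean projection. The case $b=n$ is projected gradient descent.

The step size $\mu_\tau$ may depend on $B_0,\dots,B_\tau$ and on the samples in these batches. Let $X$ be the feature matrix and $X_B$ its rows indexed by $B$. Our conclusions concern runs in which, for a given $\mu>0$,
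$$
\mu\le\mu_\tau\le\|X_{B_\tau}\|_{\rm op}^{-2}\qquad\text{for all }\tau. \tag{3.2}
$$
When $n\le d$, the upper limit is of order $1/d$ with high probability. This is the scale used in [2, 3]. For $b=1$, the upper limit is the Kaczmarz step $1/\|x_i\|^2$.

**Theorem 3.1.** *Let $\gamma=1/200$. For every sufficiently large $d$ and every nonzero $w^*\in\mathbb R^d$, there is a convex function $\mathcal R:\mathbb R^d\to\mathbb R$ such that $\mathcal K$ is compact, $0\in\mathcal K$, and*
$$
\tfrac1{10}\log d\le n_0\le\log d .
$$
*It has the following property. Fix $n\le d^{\gamma}$, a batch size $b$ and a step-size rule. Run (3.1) from $w_0=0$, subject to (3.2) with $\mu=d^{-1-\gamma}$. Outside an event of probability $7d^{-\gamma}$:*

*(a) If $1\le b\le n-1$, then*
$$
\sup_{\tau\ge0}\|w_\tau\|\le d^{-1/3}\|w^*\| .
$$
*After finitely many steps, all samples but at most one have stopped contributing to the updates.*

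*(b) If $b=n$ and $n\ge c\,n_0$, then $w_\tau\to w^*$.*

Part (a) holds for all time, so additional passes over the data do not help. One regularizer serves all the sample sizes, batch sizes and step-size rules in the theorem. It is explicit, and can be described by a fixed number of second-order cone constraints.

Two extensions follow from the proof. For $b=1$, part (a) also holds for cyclic order, for random reshuffling, and for the norm-weighted sampling of [2]. For a small constant step size $\mu\ge1/d$, we can place the construction in a subspace of dimension $d'=\lfloor1/(2\mu)\rfloor$ and obtain failure for all $n\le(d')^\gamma$.

The next theorem limits how bad any convex example can be.

**Theorem 3.2.** *Let $\mathcal K$ be closed and convex, let $\eta\in(0,1)$, and put $\bar n=n_0+\log(2/\eta)$. Run (3.1) with any batch size, subject to (3.2). Outside an event of probability $\eta$, we have $w_\tau\to w^*$ in each of the following cases.*

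*(a) $w_0=0$ and $n\ge c\max\{\bar n,\ (\bar n/\mu^2)^{1/3}\}$.*

*(b) $\|w_0-w^*\|\le\frac12\|w^*\|$ and $n\ge c\,\bar n$. Here $w_0$ may depend on the data.*

For $\mu\asymp1/d$ and $\bar n\lesssim d$, part (a) asks for $O(\bar n^{1/3}d^{2/3})$ samples. Thus, over convex regularizers with $n_0\le\log d$, the worst-case sample size of projected SGD from zero is $d^{\Theta(1)}$. The exponents in our two bounds do not match, and we have not optimized $\gamma$.

Part (b) gives a remedy. By the proof of [1, Theorem 3.1], when $n\ge c\,n_0$ the point $\mathcal P_{\mathcal K}(\frac2n\sum_iy_ix_i)$ lies within $\frac7{200}\|w^*\|$ of $w^*$, except with probability exponentially small in $n$. So one large full-batch step, followed by SGD, needs only $O(\bar n)$ samples.

The example behind Theorem 3.1 splits the weights into three blocks.

- A large block $z$ is confined to a small ball. It initially retains only the latest nonzero update, and it keeps the samples of that update switched on.
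- The coordinate $t$ along $w^*$ controls the radius of this ball. Each projection increases $t$, so $t$ acts as a clock.
- A block $M$ accumulates all past updates. At three clock readings the constraint projects $M$ onto a subspace, and the product of these projections has negative trace.

After the third reading, the stored updates push every positive sample toward the flat side of the ReLU. Only $z$ keeps a sample on, so a sample that misses one update is lost for good. With the full batch, no sample ever misses an update.

## 4 Discussion and prior art

The closest results are the positive ones in [1, 2, 3]. Yehudai and Shamir [5] show that gradient methods can fail to learn one neuron when the input distribution is chosen adversarially. Lai, Wang, Tao and Muthukumar [6] exhibit a two-sample problem in which a sample that starts switched off stays off. In our example the inputs are standard Gaussian, and every positive sample contributes at the start. The projections later switch these samples off.

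Kovačević, Ji, Wu, Soltanolkotabi and Mondelli [7] separate full-batch gradient descent from *one-pass* SGD in single-index learning, where the advantage comes from reusing data. In Theorem 3.1 both methods reuse the data indefinitely. Amir, Koren and Livni [8] obtain a separation in the opposite direction by designing a convex loss that steers the iterates. We design only the constraint set.

Several ingredients are known. The monotonicity of the distance to $w^*$ in Lemma 5.1 is used for single neurons in [9, 10], and the use of an acute angle with $w^*$ in Section 5.3 follows [5]. The trace of a product of three rank-one projections is Bargmann's invariant [11]. Steering a vector by successive projections is a familiar device in counterexamples [12].

Our regularizer is constructed for the purpose, and we make no claim of failure for the $\ell_1$ norm. We also do not settle whether full-batch descent with arbitrarily small steps needs only $O(n_0)$ samples for every convex regularizer.

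## 5 Proofs

By scaling, we assume $\|w^*\|=1$. Put $g_i=\langle x_i,w^*\rangle$ and $P=\{i:g_i>0\}$.

### 5.1 Preliminaries

**Lemma 5.1.** *Let $\mathcal K$ be closed and convex, and assume (3.2).*

1. *We have $\|w_{\tau+1}-w^*\|^2\le\|w_\tau-w^*\|^2-\mu_\tau\sum_{i\in B_\tau}r_i(w_\tau)^2$.*
2. *Almost surely, a subsequence of the iterates converges to a stalled point $\bar w\in\mathcal K$. If $\bar w=w^*$, the whole sequence converges.*
3. *If $b=n$ and $w_0\in\mathcal K$, then $\mathcal L(w_\tau)$ is nonincreasing.*

*Proof.* Checking the cases $u_i>0$, $u_i=0$ and $u_i<0$ gives $r_i(g_i-u_i)\ge r_i^2$. Before projection, the squared distance to $w^*$ therefore decreases by at least
$$
\big(2\mu_\tau-\mu_\tau^2\|X_{B_\tau}\|_{\rm op}^2\big)\sum_{i\in B_\tau}r_i^2 .
$$
Projection does not increase this distance, which proves the first claim.

It follows that the sampled residuals and the increments $w_{\tau+1}-w_\tau$ tend to zero. Almost surely, infinitely many blocks of $n$ consecutive batches cover all indices. Choose a subsequence of these blocks along which the iterates converge to some $\bar w$. If $u_i(\bar w)>0$, then $r_i$ is continuous at $\bar w$, so $r_i(\bar w)=0$. Hence $\bar w$ is stalled. The first claim gives convergence when $\bar w=w^*$.

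Finally, for $y\ge0$ the function $u\mapsto(\max(0,u)-y)^2-u^2$ is concave. Its supergradient inequality gives
$$
\mathcal L(w')\le\mathcal L(w)-2\langle X^Tr(w),w'-w\rangle+\|X(w'-w)\|^2 .
$$
For consecutive full-batch iterates, the projection inequality gives $\mu_\tau\langle X^Tr(w),w'-w\rangle\ge\|w'-w\|^2$. Now apply (3.2). ∎

### 5.2 The counterexample (Proof of Theorem 3.1)

#### 5.2.1 The regularizer

Set
$$
N=d^{1/200},\qquad D=\lceil N^{122}\rceil,\qquad E=d-1-2D,\qquad Y=2\sqrt{\log N},
$$
$$
\varepsilon=N^{-25},\qquad L=\varepsilon\sqrt E=(1-o(1))N^{75},\qquad \delta=L/d .
$$
Asymptotic notation refers to $N\to\infty$ and is uniform in $n\le N$, $b$ and $\tau$. Choose orthonormal coordinates
$$
w=(t,M,z)\in\mathbb R\times\mathbb R^{2\times D}\times\mathbb R^E,\qquad w^*=(1,0,0),\qquad x_i=(g_i,G_i,\zeta_i).
$$
For $k=1,2,3$, define unit vectors and intervals, which we call *windows*:
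$$
e_k=\big(\cos\tfrac{k\pi}3,\ \sin\tfrac{k\pi}3\big)^T,\qquad
I_k=\delta\,\big[N^{10}+2kN^2,\ N^{10}+(2k+1)N^2\big].
$$
The projections $\Pi_k=I-e_ke_k^T$ satisfy
$$
\operatorname{tr}(\Pi_3\Pi_2\Pi_1)=\cos\tfrac\pi3\,\cos\tfrac\pi3\,\cos\tfrac{2\pi}3=-\tfrac18. \tag{5.1}
$$
Consider the concave function
$$
\varphi(t,M)=4t+\sum_{k=1}^3\Big(\operatorname{dist}(0,I_k)-\max\big\{\|e_k^TM\|,\ \operatorname{dist}(t,I_k)\big\}\Big).
$$
It is negative for $t<0$, and
$$
t-3\|M\|\le\varphi(t,M)\le7t\qquad\text{for }t\ge0. \tag{5.2}
$$
Our regularizer is
$$
\mathcal R(w)=\max\Big\{\|z\|-\varepsilon\varphi(t,M),\ \ \sqrt D\|M\|-(1-t),\ \ \frac{\sqrt E\|z\|}{3Y}-(1-t)\Big\}.
$$
It is convex, and $\mathcal R(0)=\mathcal R(w^*)=0$. Thus $\mathcal K=\mathcal K_1\cap\mathcal K_2$, where
$$
\mathcal K_1=\{\|z\|\le\varepsilon\varphi(t,M)\},\qquad
\mathcal K_2=\{\sqrt D\|M\|\le1-t,\ \ \sqrt E\|z\|\le3Y(1-t)\}.
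$$
On $\mathcal K$ we have $0\le t\le1$, so $\mathcal K$ is compact.

Since $w^*$ is interior to $\mathcal K_1$, the descent cone is $\mathcal K_2-w^*$. Bounding each block separately gives $\sqrt{n_0}\le1+\sqrt2+3Y$. Testing a Gaussian vector $(g,G,\zeta)$ against the direction $(-1,0,3Y\zeta/(\sqrt E\|\zeta\|))$ gives $\sqrt{n_0}\ge(3-o(1))Y$. Hence $n_0=(0.18+o(1))\log d$.

By Gaussian tail bounds, Bernstein's inequality and a union bound, with probability at least $1-4/N$ we have, for all $i,j$,
$$
N^{-2}\le|g_i|\le Y,\qquad
\|G_iG_j^T-D\,\mathbf 1_{i=j}I\|\le N\sqrt D,\qquad
|\langle\zeta_i,\zeta_j\rangle-E\,\mathbf 1_{i=j}|\le N\sqrt E. \tag{5.3}
$$
Fix such data. Uniformly over $a,q\in\mathbb R^n$,
$$
\Big\langle\sum_ia_i\zeta_i,\sum_iq_i\zeta_i\Big\rangle=E\big(\langle a,q\rangle+o(1)\|a\|\|q\|\big),\qquad
\Big\|\sum_iq_iG_i\Big\|\le2\sqrt D\,\|q\|. \tag{5.4}
$$
Also $d/2\le\|X_B\|_{\rm op}^2\le2d$ for every batch. We clip the step sizes to the interval in (3.2), which does not alter the runs covered by the theorem. In particular, $1/(Nd)\le\mu_\tau\le2/d$.

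We analyze the auxiliary iteration that projects onto $\mathcal K_1$ alone. It agrees with (3.1) for as long as it stays in $\mathcal K_2$.

#### 5.2.2 The effect of one projection

**Lemma 5.2.** *Let $(t',M',z')$ be the projection of $(\tilde t,\tilde M,\tilde z)$ onto $\mathcal K_1$. Call window $k$ engaged if $\|e_k^TM'\|\ge\operatorname{dist}(t',I_k)$. There is $\lambda\ge0$ with the following properties.*

1. *We have $\varepsilon\lambda\le t'-\tilde t\le7\varepsilon\lambda$. If $\lambda>0$, then $\|z'\|=\varepsilon\varphi(t',M')$.*
2. *We have $z'=\alpha\tilde z$ with $\alpha\in[0,1]$. Also $\lambda\ge\|\tilde z\|-\|z'\|$, with equality if $z'\ne0$ or $\lambda=0$.*
3. *We have $\|M'\|\le\|\tilde M\|$, and $M'=\tilde M$ if no window is engaged.*
4. *If only window $k$ is engaged, then $M'=(I-\beta e_ke_k^T)\tilde M$ with $\beta\in[0,1]$. If moreover $t'\in I_k$ and $\varepsilon\lambda>\|\tilde M\|$, we may take $\beta=1$.*

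*Proof.* Slater's condition holds at $w^*$. Let $\lambda$ be the Lagrange multiplier of the constraint. Every supergradient of $\varphi$ has its $t$-component in $[1,7]$, and $\tilde z-z'\in\lambda\,\partial\|z'\|$. This gives the first two claims.

The remaining optimality condition is
$$
\tilde M-M'=\varepsilon\lambda\sum_k\theta_ke_k\nu_k^T,
$$
where $\nu_k$ is a subgradient of the norm at $M'^Te_k$ and $\theta_k\in[0,1]$. Here $\theta_k=0$ unless window $k$ is engaged, and $\theta_k=1$ if $\|e_k^TM'\|>\operatorname{dist}(t',I_k)$. Thus $\langle\tilde M-M',M'\rangle\ge0$, and the third claim follows.

If only window $k$ is engaged, the condition says that the $e_k$-component of $\tilde M$ is shrunk and the other component is unchanged. If $t'\in I_k$ and $e_k^TM'\neq0$, then $\theta_k=1$, which forces $\|\tilde M\|\ge\varepsilon\lambda$. This proves the last claim. ∎

#### 5.2.3 Tracking the preactivations

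Let $q_\tau\in\mathbb R^n$ have entries $\mu_\tau r_i(w_\tau)\mathbf 1_{i\in B_\tau}$, and define
$$
S_\tau=\sum_{s<\tau}\|q_s\|,\qquad V_i(\tau)=\sum_{s<\tau}q_{s,i},\qquad \sigma_\tau=\sqrt E\,\|z_\tau\| .
$$
We omit the time index when it is clear. By Lemma 5.2, $z=\sum_ia_i\zeta_i$, where $a$ starts at zero and evolves by $a\leftarrow\alpha(a+q)$. By (5.4), $\sigma=(1+o(1))E\|a\|$.

Call a step *regular* if $q$ is nonnegative and supported on $P$, and
$$
\|a\|\le\tfrac14\|q\|\qquad\text{or}\qquad\langle a,q\rangle\ge\tfrac12\|a\|\|q\| .
$$
A step with $q=0$ is regular and changes nothing. A step with $q\neq0$ is called *effective*.

**Lemma 5.3.** *Suppose all steps before time $\tau$ are regular. Then $t$ is nondecreasing up to that time, and at time $\tau$,*
$$
\frac{LS}5\le t\le8LS,\qquad \frac{Lt}4\le\sigma\le7Lt,\qquad
\|M\|\le2\sqrt D\,S\le11N^{-14}t,\qquad DS=O(N^{-28})\,\sigma. \tag{5.5}
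$$
*Each of these steps engages at most one window, and engages window $k$ only if the new $t$ is within $\delta$ of $I_k$. Hence $M=\sum_iA_iG_i$, where the $2\times2$ matrices $A_i$ start at zero and evolve by*
$$
A_i\leftarrow(I-\beta e_ke_k^T)(A_i+q_iI), \tag{5.6}
$$
*with $\beta=0$ when no window is engaged. For every $j$,*
$$
\big|u_j-tg_j-D\operatorname{tr}A_j-Ea_j\big|\le N^{-3}t. \tag{5.7}
$$
*In particular, $r_j=0$ for $j\notin P$. Finally, if $\sigma\le2Y$, then*
$$
t\le9YN^{-75},\qquad w\in\mathcal K_2,\qquad\|w\|\le d^{-1/3}. \tag{5.8}
$$

*Proof.* Put $v=\sum_iq_i\zeta_i$. The difference $\|z+v\|-\|z\|$ is at least $\|v\|-2\|z\|$, and at least $\langle z,v\rangle/\|z\|$ when $z\ne0$. By (5.4), a regular step therefore has
$$
\|\tilde z\|-\|z\|\ge\tfrac14\sqrt E\,\|q\| .
$$
Also $0\le\tilde t-t=\langle g,q\rangle\le N\|q\|$, so $t$ is nondecreasing. Summing Lemma 5.2 over the steps and using $\|z\|\le7\varepsilon t$ gives
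$$
t\ge\varepsilon\sum_{s<\tau}\lambda_s\ge\frac{LS}4-\varepsilon\|z\|\ge\frac{LS}4-7\varepsilon^2t .
$$
Thus $t\ge LS/5$. The bound on $\|M\|$ follows from (5.4) and Lemma 5.2.

If $\lambda_s>0$, then (5.2) now gives $\|z_{s+1}\|\ge\varepsilon t_{s+1}/2>0$. So $\lambda_s=\|\tilde z_s\|-\|z_{s+1}\|$ at every step. Summing yields $\sum_s\lambda_s\le(1+o(1))\sqrt E\,S$, and hence $t\le8LS$.

Since the last step with $\lambda_s>0$, the norm of $z$ has not decreased, and $t$ has gained at most $NS\le t/2$. Therefore $\|z\|\ge\varepsilon t/4$. If there was no such step, the same estimate gives $t=0$. Finally, $DS\le20D\sigma/L^2$. This proves (5.5).

An engaged window satisfies $\operatorname{dist}(t,I_k)\le11N^{-14}t$. This forces $t\le2\delta N^{10}$, and then $\operatorname{dist}(t,I_k)\le\delta$. The windows are $\delta N^2$ apart, so (5.6) follows. In particular, $\|A_i\|_{\rm op}\le V_i$.

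Since $\|V\|\le S$, (5.3) bounds the left side of (5.7) by
$$
N\sqrt D\sum_i\|A_i\|+N\sqrt E\sum_ia_i=O\big(N^{3/2}(\sqrt D\,S+\|z\|)\big)\le N^{-3}t .
$$
For $j\notin P$ we have $A_j=0$ and $a_j=0$, so $u_j<0$ when $t>0$. When $t=0$ we have $w=0$, and again $r_j=0$. The assertions (5.8) follow by substituting $\sigma\le 2Y$ in (5.5). ∎

By (5.5), $L^2S/20\le\sigma\le56L^2S$. Hence a further regular step with $\|q_\tau\|\le N/d$ satisfies
$$
\sigma_{\tau+1}\le1120\,\sigma_\tau+56N^{-49}. \tag{5.9}
$$

#### 5.2.4 Storing and reversing the updates

We first show that each early update almost erases the previous contents of $z$.

**Lemma 5.4.** *Suppose all steps before time $\tau$ are regular and $t_\tau\le2\delta N^{10}$. Then $\sigma_\tau\le14N^{-40}$, we have $u_j\le y_j/2$ for $j\in P$, and step $\tau$ is regular. If this step is effective, its nonzero entries are at least $1/(2N^3d)$, and*
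$$
\|q\|\le N/d,\qquad \|a\|=O(N^{-37})\|q\|,\qquad\alpha=O(N^{-37}),
$$
$$
\tfrac12L\|q\|\le t_{\tau+1}-t_\tau\le8N\delta,\qquad \varepsilon\lambda>\|\tilde M\| .
$$

*Proof.* The bound on $\sigma$ follows from $\sigma\le7Lt$. For $j\in P$, (5.5) and (5.7) give
$$
u_j\le2Yt+2DS+E\|a\|\le2\sigma\le y_j/2 .
$$
Hence $r_j\in\{0\}\cup[y_j/2,y_j]$, which gives the bounds on $q$. Since $\|a\|=O(N^{-40}/d)$, the step is regular and the bound on $\|a\|/\|q\|$ holds.

For an effective step, $\sqrt E\|\tilde z\|=(1+o(1))E\|q\|\ge N^{-3}/3$, whereas $\sigma_{\tau+1}=O(N^{-40})$ by (5.9). Thus $\alpha=O(N^{-37})$ and $\varepsilon\lambda=(1+o(1))L\|q\|$. Lemma 5.2 now bounds the increment of $t$. Finally, $\varepsilon\lambda\ge\delta/(4N^3)$, while $\|\tilde M\|\le2\sqrt D\,S_{\tau+1}=O(\delta N^{-4})$. ∎

Let $T_0$ be the first time at which $t\ge\delta N^{10}$, and $T_1$ the first time at which $t\ge\delta(N^{10}+8N^2)$. If $T_1=\infty$, Lemma 5.4 applies forever. There are then only finitely many effective steps, and (5.8) proves part (a). So assume $T_1<\infty$.

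No window is engaged up to time $T_0$, so $A_j=V_jI$ during this period. By (5.7), either $w=0$ or $u_j>0$ for all $j\in P$. Consequently, every draw of $j\in P$ before $T_0$ adds at least $1/(2N^3d)$ to $V_j$.

Lemma 5.4 gives $T_0\ge N^9/8$. By Chernoff's bound, with probability at least $1-1/N$ every index occurs in at least $N^8/40$ of the first $\lfloor N^9/8\rfloor$ batches. On this event,
$$
V_j(T_0)\ge\frac{N^5}{80d}\qquad(j\in P). \tag{5.10}
$$

The increments of $t$ are shorter than the windows, so some effective step lands in each window. By Lemmas 5.2 and 5.4, that step has $\beta=1$. The factors in (5.6) belonging to window $k$ therefore multiply to exactly $\Pi_k$. The windows are engaged in order, and none is engaged after $T_1$ while the steps remain regular. For such times $\tau\ge T_1$,
$$
\big\|A_j(\tau)-V_j(T_0)\,\Pi_3\Pi_2\Pi_1\big\|_{\rm op}\le S_\tau-S_{T_0}. \tag{5.11}
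$$

By Lemma 5.4, $S_{T_1}-S_{T_0}\le18N^2/d$. Consider the period from $T_1$ through the next $\lfloor N^3\rfloor$ effective steps, or all later times if there are fewer such steps. In this period $t$ gains at most $8N^4\delta$, so Lemma 5.4 continues to apply, and $S$ gains at most $N^4/d$. Combining (5.1), (5.10) and (5.11), throughout the period we have
$$
D\operatorname{tr}A_j\le\frac Dd\Big(-\frac{N^5}{640}+4N^4\Big)\le-\frac{N^{-73}}{1000}\qquad(j\in P). \tag{5.12}
$$

#### 5.2.5 Silencing all samples but one

Assume $b\le n-1$. At a time $\tau\ge T_1$, call $j\in P$ *silenced* if
$$
D\operatorname{tr}A_j+Ea_j\le-N^{-74}.
$$
As long as the steps are regular and $\sigma\le2Y$, (5.7) and (5.8) show that a silenced sample has
$$
u_j\le-N^{-74}+18Y^2N^{-75}<0 .
$$
It then contributes no update. Hence $A_j$ stays fixed, $a_j$ does not increase, and the sample remains silenced.

Let $\Lambda_1,\Lambda_2,\dots$ be the supports of the effective steps in the period covered by (5.12). If $j\in P\setminus\Lambda_k$, the $k$th of these steps multiplies $a_j$ by $\alpha$. By Lemma 5.4, it leaves $Ea_j=O(N^{-77})$, so $j$ is silenced. In particular, $\Lambda_{k+1}\subseteq\Lambda_k$.

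Suppose $|\Lambda_k|\ge2$. A later step can have support $\Lambda_k$ only if all of its members have nonzero residuals. In that case fix distinct $i,j\in\Lambda_k$. The new batch contains $i$ but not $j$ with probability
$$
\frac{b(n-b)}{n(n-1)}\ge\frac1n ,
$$
and then the step is effective with a strictly smaller support. Conditionally on the past, the probability that $\Lambda_{k+1}$ exists and equals $\Lambda_k$ is therefore at most $1-1/n$.

The supports take at most $n$ distinct values. So the expected number of indices $k$ with $|\Lambda_k|\ge2$ is at most $n^2\le N^2$. By Markov's inequality, outside an event of probability $2/N$, either the effective steps cease during the period or some $\Lambda_k$ is a singleton $\{i\}$. In the first case, Lemma 5.4 and (5.8) prove part (a).

In the second case, let $a_{-i}$ denote $a$ with its $i$th entry removed. We claim that from the end of that step onward, all steps are regular, all samples in $P\setminus\{i\}$ are silenced, and
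$$
\|a_{-i}\|\le a_i,\qquad u_i\le y_i,\qquad\sigma\le2Y. \tag{5.13}
$$
Lemma 5.4 gives these statements initially. If they hold at some time, then $q$ is nonnegative and supported on $\{i\}$. Thus $\langle a,q\rangle\ge\|a\|\|q\|/\sqrt2$, the step is regular, and the first inequality persists. If the step is effective, nonexpansiveness of the projection and (3.2) give
$$
u_i(w_{\tau+1})\le u_i(w_\tau)+\mu_\tau\|x_i\|^2\,r_i(w_\tau)\le y_i .
$$
At the new time, (5.5) and (5.7) imply
$$
Y\ge u_i\ge Ea_i-2DS\ge\big(2^{-1/2}-o(1)\big)\sigma .
$$
So $\sigma\le2Y$, and the induction closes.

Thus (5.8) holds at all times. The auxiliary iteration never leaves $\mathcal K_2$, so it coincides with (3.1). The exceptional probabilities total at most $7/N$, which proves part (a).

For $b=1$, the set $\Lambda_1$ is automatically a singleton, and the sampling rule was used only to obtain (5.10). This justifies the extension to the other sampling rules mentioned in Section 3.

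#### 5.2.6 The full batch escapes

Let $b=n\ge c\,n_0$. Outside an event of probability $1/N$, we have $\|y\|^2\ge n/4$. By choosing $c$ large, we may assume $\|y\|\ge10^6Y$.

We claim that while $\sigma\le Y$, all steps are regular and $y/2\le r\le y$ entrywise. This holds at $w_0=0$. If it holds at all earlier times, then each of $a$ and $V$ lies entrywise between some nonnegative multiple of $y$ and twice that multiple. In particular, for $j\in P$,
$$
\frac{\|a\|}{2\|y\|}\,y_j\le a_j\le\frac{2\|a\|}{\|y\|}\,y_j,\qquad
|\operatorname{tr}A_j|\le2V_j\le\frac{4S}{\|y\|}\,y_j .
$$
Equations (5.5) and (5.7) then give
$$
\frac{\sigma}{3\|y\|}\,y_j\le u_j\le\frac{3\sigma}{\|y\|}\,y_j\qquad(j\in P). \tag{5.14}
$$
Hence $y/2\le r\le y$ at the current time. The ratios $a_j/q_j$, for $j\in P$, lie in some interval $[\kappa,4\kappa]$ with $\kappa>0$. So $\langle a,q\rangle$ is at least both $\kappa\|q\|^2$ and $\|a\|^2/(4\kappa)$, and therefore at least $\|a\|\|q\|/2$. The step is regular, which proves the claim.

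During this stage $S$ grows at least linearly in $\tau$, so $\sigma$ eventually reaches $Y/1200$. At the first such time $T$, (5.9) gives $\sigma_T\le Y$. By (5.8), the auxiliary and true iterates agree up to time $T$. The samples outside $P$ contribute no loss at that time, so (5.14) yields
$$
\mathcal L(0)-\mathcal L(w_T)=\sum_{j\in P}(2y_ju_j-u_j^2)\ge\frac{\sigma_T\|y\|}3\ge\frac{Y\|y\|}{3600}>64Y^2 .
$$
By Lemma 5.1, the true iterates have a stalled limit point $\bar w=(t,M,z)\in\mathcal K$ with $\mathcal L(0)-\mathcal L(\bar w)>64Y^2$.

Write $X\bar w=tg+\xi$. Membership in $\mathcal K_2$ and (5.4) give $\|\xi\|\le4Y(1-t)$. Since $\bar w$ is stalled, $|\xi_j|\ge\min(t,1-t)\,y_j$ for $j\in P$. Consequently,
$$
\min(t,1-t)\,\|y\|\le4Y(1-t).
$$
If $t<1/2$, then $t\|y\|\le4Y$, and
$$
\mathcal L(0)-\mathcal L(\bar w)=\sum_{j:\,u_j(\bar w)=y_j>0}y_j^2\le\big(t\|y\|+\|\xi\|\big)^2\le64Y^2,
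$$
a contradiction. So $t\ge1/2$, and the preceding inequality forces $t=1$. Thus $\bar w=w^*$, and Lemma 5.1 proves part (b). ∎

### 5.3 Convergence for all convex regularizers (Proof of Theorem 3.2)

We use two elementary facts. First, if $w\ne0$ and $\|w-w^*\|\le1$, then $\langle w,w^*\rangle>0$, and so
$$
\mathbb P\big(\langle x,w^*\rangle>0,\ \langle x,w\rangle>0\big)\ge\tfrac14 . \tag{5.15}
$$
Second, a standard Gaussian lies in $[-0.1,0.1]$ with probability at most $0.08$.

#### 5.3.1 Locating the stalled points

**Lemma 5.5.** *There is a numerical constant $C$ such that, for $n\ge c\,\bar n$, the following holds with probability at least $1-\eta/2$. Every stalled $w\in\mathcal K$ with $0<\|w-w^*\|\le1$ satisfies $\|w\|\le C\sqrt{\bar n/n}$.*

*Proof.* Let $\psi(g,s)=\min\{|s|,\,g_+,\,(g+s)_+\}$, and define
$$
Z=\sup_{h\in\mathcal C,\ \|h\|\le1}\Big(\mathbb E\,\psi(g_1,\langle x_1,h\rangle)-\frac1n\sum_{i=1}^n\psi(g_i,\langle x_i,h\rangle)\Big).
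$$
The map $s\mapsto\psi(g,s)$ is $1$-Lipschitz and vanishes at zero. The contraction principle [13, Section 4.2] states that applying such maps coordinatewise does not increase the expected supremum of a Rademacher sum. With symmetrization, it gives $\mathbb EZ\le2\sqrt{n_0/n}$. Moreover, $Z$ is a $(2/\sqrt n)$-Lipschitz function of $X$. Gaussian concentration gives $Z\le5\sqrt{\bar n/n}$ with probability at least $1-\eta/2$.

Take $w$ as in the lemma, and put
$$
h=\frac{w-w^*}{\min\{1,\ 2\|w-w^*\|\}},\qquad w'=w^*+h .
$$
Then $h\in\mathcal C$ and $\frac12\le\|h\|\le1$, and $w$ lies on the segment $(w^*,w']$. If $\psi(g_i,\langle x_i,h\rangle)$ were positive, then $u_i$ would be positive and different from $y_i$ on that whole segment. Since $w$ is stalled, all these terms vanish.

On the other hand, for $w'\ne0$ the two facts above show that with probability at least $0.25-3(0.08)=0.01$,
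$$
\psi(g_1,\langle x_1,h\rangle)\ge0.1\min\{\tfrac12,\|w'\|\}\ge\|w'\|/40 ,
$$
where $h$ is held fixed. Hence $\|w'\|\le4000Z\le C\sqrt{\bar n/n}<\frac12$. This forces $\|h\|>\frac12$, so $w'=w$. ∎

#### 5.3.2 Progress from the first use of each sample

Let $w_0=0$ and condition on the batches. Almost surely every sample is used. Relabel the samples in order of their first use, at times $\tau_1\le\dots\le\tau_n$. Then $w_{\tau_k}$ is a function of $x_1,\dots,x_{k-1}$. Let $\chi_k$ be the indicator that
$$
\|w_{\tau_k}-w^*\|\notin[\tfrac12,1]\qquad\text{or}\qquad|r_k(w_{\tau_k})|\ge\tfrac1{20}.
$$
On the event in (5.15), the residual equals $\langle x,w^*-w\rangle$. At $w=0$ it equals $y/2$. In either case,
$$
\mathbb P(\chi_k=1\mid x_1,\dots,x_{k-1})\ge0.25-0.08>\tfrac16 .
$$
By the Azuma–Hoeffding inequality, $\sum_k\chi_k\ge n/12$ outside an event of probability $e^{-n/72}\le\eta/2$.

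By Lemma 5.1, the distance to $w^*$ never exceeds $1$. Therefore, either it falls below $1/2$, or its square falls to at most $1-\mu n/4800$. The stalled limit point $\bar w$ thus satisfies
$$
\|\bar w\|\ge1-\|\bar w-w^*\|\ge\min\Big\{\frac12,\ \frac{\mu n}{9600}\Big\}. \tag{5.16}
$$

#### 5.3.3 Combining the estimates

In case (a), the assumption on $n$ makes the right side of (5.16) larger than $C\sqrt{\bar n/n}$. In case (b), Lemma 5.1 gives $\|\bar w\|\ge\frac12>C\sqrt{\bar n/n}$ directly. In both cases Lemma 5.5 forces $\bar w=w^*$, and Lemma 5.1 gives $w_\tau\to w^*$. ∎
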